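# A Characterization of Linkage-Based Hierarchical Clustering by Locality Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Ackerman and Ben-David (2016) characterized linkage-based hierarchical algorithms by two properties, locality and outer consistency. We show that their locality is too strong, since average-linkage, complete-linkage and Ward's method violate it on four points. We give a corrected notion and prove that it suffices on its own: an algorithm that keeps sufficiently distant data sets apart is linkage-based if and only if it is local. Outer consistency then corresponds exactly to monotonicity of the linkage function. The theorem needs no scale invariance or countability assumption, and it holds for arbitrary dissimilarities, for metrics, and for Euclidean data of any fixed dimension. It also yields a canonical linkage function, which has no inversions and depends only on the union of the two clusters. Finally, we determine which of these algorithms are local in the original sense.

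## 1. Introduction

A linkage-based algorithm builds a dendrogram by scoring pairs of clusters and merging the pairs with the lowest score. This describes a procedure, and very different procedures can compute the same dendrograms. A user who is comparing methods would like to know what the existence of such a score says about the output.

The standard answer is Theorem 10 of Ackerman and Ben-David (2016), a paper that we refer to as AB. It states that a representation independent, scale invariant and rich hierarchical function comes from a monotone linkage function exactly when it is local and outer consistent. As stated, it cannot be applied to the usual algorithms, because average-linkage is not local in the sense of AB (Example 6).

In this paper we correct the theorem and strengthen it. Our notion of locality says that deleting one of the clusters present at some stage does not disturb the dendrogram up to the next stage. We obtain the following results.

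- **One property suffices.** Among algorithms that keep distant data sets apart, locality is equivalent to being linkage-based. Outer consistency is needed only to make the linkage function monotone.
- **The setting is wider.** We drop scale invariance, allow all real distances, and treat ties. The algorithm may be defined only on metrics, or only on subsets of $\mathbb R^m$, which is the natural domain of Ward's method and centroid-linkage.
- **The linkage function is canonical.** It can be written as $H(A\cup B)$ for a cost $H$ of single data sets. Its merge values strictly increase in every run, even for centroid-linkage, whose usual scores have inversions. Any linkage function with increasing merge values that gives the same algorithm ranks the pairs that can occur in the same order.

Our linkage functions take values in a totally ordered set. Rational values suffice for rational or algebraic data, while for real data we show that even real values may not suffice. We also show that, among linkages that extend the distance and are bounded below by single-linkage, the locality of AB admits only the single-linkage algorithm.

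## 2. Previous Work

The study of clustering algorithms through their properties goes back to Jardine and Sibson (1971) and Fisher and Van Ness (1971). The latter introduced cluster omission admissibility, an ancestor of locality. Outer consistency weakens an axiom of Kleinberg (2003).

Carlsson and Mémoli (2010) characterize single-linkage among hierarchical methods. Kuroda et al. (2026) show that uncountably many methods satisfy analogues of Kleinberg's axioms for hierarchies without levels. Neither result describes the whole class of linkage-based algorithms.

The closest works are AB and its partitional predecessor, Ackerman, Ben-David and Loker (2010). From them we take three ideas: ordering merges by the time at which they occur, using richness to place several configurations in one data set, and proving monotonicity by comparing a pair of clusters with a stretched copy. They extend a partial relation on pairs of clusters. We instead construct a total order on data sets by a symmetry argument, which does not use outer consistency.

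We handle ties by merging all minimal pairs at once, following Fernández and Gómez (2008) and Carlsson and Mémoli (2010). The property of minimization used in Section 5.2 is the choice axiom of Arrow (1959). The condition found in Section 6 is related to the space-contracting algorithms studied, within the Lance–Williams family, by Chen and Van Ness (1994).

## 3. Definitions

A *data set* is a finite nonempty set $X$ with a symmetric function $d:X\times X\to[0,\infty)$ that vanishes exactly on the diagonal. Subsets carry the restricted distances, and we omit $d$ when it is clear. An *isomorphism* is a distance-preserving bijection, and a *copy* is an isomorphic data set.

Fix a subfield $K$ of $\mathbb R$, such as $\mathbb Q$, the real algebraic numbers, or $\mathbb R$ itself. Inputs come from a *universe* $\mathcal U$, which is any one of the following:

- $\mathcal D_K$, the data sets with distances in $K$;
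- $\mathcal M_K$, the members of $\mathcal D_K$ that satisfy the triangle inequality;
- $\mathcal E_K^m$, for a fixed $m\ge1$, the copies of finite subsets of $K^m$ with the Euclidean distance.

All data sets below belong to $\mathcal U$. A *join* of disjoint data sets $X$ and $Y$ is a data set on $X\cup Y$ that extends both. Its *gap* is the least distance between a point of $X$ and a point of $Y$. Joins with arbitrarily large gap exist. In $\mathcal D_K$ and $\mathcal M_K$ we can set all cross distances to a large constant, and in $\mathcal E_K^m$ we can translate.

**Definition 1 (Dendrogram)** *A dendrogram over $X$ is a sequence $P_0,\dots,P_n$ of partitions of $X$, each strictly coarser than the previous one, where $P_0$ consists of singletons and $P_n=\{X\}$.*

The $P_i$ are the *cuts*, and their blocks are the *clusters*. Any two clusters are nested or disjoint. The *level* of a cluster is the index of the first cut that contains it. For $i\ge1$, the *pieces* of a block $C\in P_i$ are the blocks of $P_{i-1}$ inside $C$. If $C$ has level $i$, it has at least two pieces, which are its *children*. Otherwise $C$ is its own only piece. The dendrograms of AB are those in which no cluster has more than two children.

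We write $P|Y$ for the partition that $P$ induces on a subset $Y$.

## 4. Hierarchical and Linkage-Based Algorithms

### 4.1 Hierarchical Algorithms

**Definition 2 (Hierarchical function)** *A hierarchical function $F$ assigns a dendrogram $F(X)$ to each $X\in\mathcal U$. It must be representation independent: if $X$ and $X'$ are isomorphic, then some isomorphism carries $F(X)$ to $F(X')$.*

**Definition 3 (Rich, separating)** *$F$ is rich if any two disjoint data sets $X,Y$ have a join in whose dendrogram both are clusters. It is separating if, for any such $X,Y$, this holds for every join with sufficiently large gap.*

Our richness is the two-part case of the richness that AB require of all hierarchical functions. Separation is the intuition they give for that requirement. The two are equivalent for outer consistent functions (Lemma 16).

### 4.2 Linkage-Based Algorithms

**Definition 4 (Linkage function)** *A linkage function $\ell$ assigns an element $\ell(A,B,d)$ of a fixed totally ordered set to every split of a data set $(A\cup B,d)$ into two nonempty parts. It is symmetric in $A,B$ and invariant under isomorphisms. It is monotone if its value never decreases when distances between $A$ and $B$ are increased and the other distances are kept fixed.*

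**Definition 5 (Linkage-based function)** *For a partition $P$ with at least two blocks, let $E(P)$ be the set of pairs of blocks on which $\ell$ is least. The function generated by $\ell$ starts from the singletons, and obtains $P_{i+1}$ by merging each connected component of the graph $(P_i,E(P_i))$. A hierarchical function is linkage-based if some linkage function generates it.*

We call $\ell$ *inversion-free* if, on every input, the least value strictly increases from each step to the next.

When the minimal pairs are disjoint, this merging rule is that of Definition 6 of AB. Some extension is unavoidable: on three equidistant points all pairs are minimal, and no binary dendrogram meets their definition.

Suppose that $\ell$ is real-valued and that, for fixed $A$ and $B$, its value tends to infinity with the gap between them. Then $\ell$ generates a separating function. Indeed, in a join of $X$ and $Y$ with large gap, every pair with one member inside $X$ and the other inside $Y$ scores higher than every pair inside $X$ or inside $Y$. This covers single-, average- and complete-linkage, as well as Ward's method and centroid-linkage on Euclidean data.

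### 4.3 Locality

We call the property in Definition 7 of AB *strong locality*. It concerns any disjoint clusters $C_1,\dots,C_k$ of $F(X)$, with union $Y$. Each $C_j$ must be a cluster of $F(Y)$ with the same clusters inside it, and the levels of all these clusters must keep their order.

**Example 6** Let $X=\{0,4,10,17\}$ on the line. Average-linkage first forms $\{0,4\}$. It then forms $\{10,17\}$, because $7<(10+6)/2$. Thus $\{4\}$ and $\{10,17\}$ are disjoint clusters. On their union the first merge is $\{4,10\}$, so $\{10,17\}$ is no longer a cluster. Complete-linkage and Ward's method make the same merges.

No ties occur here, so Lemma 21 of AB, which asserts that linkage-based functions are strongly local, fails under any convention for ties. The difficulty is that $\{4\}$ and $\{10,17\}$ never belong to the same cut. Our definition deletes only blocks of a current cut.

Let $F(X)=(P_0,\dots,P_n)$. A nonempty $Y\subseteq X$ *follows $X$ up to $P_i$* if the sequence $P_0|Y,\dots,P_i|Y$, with repetitions dropped, is an initial segment of $F(Y)$. This relation is transitive: if in addition $Z$ follows $Y$ up to $P_i|Y$, then $Z$ follows $X$ up to $P_i$. A piece $A$ of a block of $P_i$ is *removable* if $X\setminus A$ follows $X$ up to $P_i$.

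**Definition 7 (Locality)** *$F$ is local if, for every $X$ and every cut $P_i$ of $F(X)$ with $i\ge1$, each block of $P_i$ with $k$ pieces has at least $\min(k,2)$ removable pieces.*

For binary dendrograms this says that every piece is removable. If, moreover, each level has only one merge, it asks no more than that unions of blocks of a cut follow $X$ up to that cut. When three or more clusters merge at once, some of them may hold the others together, like the middle one of three equally spaced points. For this reason only two are required to be removable.

### 4.4 Outer Consistency

**Definition 8 (Outer consistency)** *$F$ is outer consistent if every cut $P$ of $F(X,d)$ is also a cut of $F(X,d')$ whenever $d'=d$ within blocks of $P$ and $d'\ge d$ between them.*

This is implied by Definition 9 of AB. Lemma 18 proves the stronger form for monotone linkage functions, so our theorem holds with either definition.

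## 5. Main Result

Call a pair $(A,B)$, with given distances on $A\cup B$, *admissible* if $\{A,B\}$ is a cut of $F(A\cup B)$.

**Theorem 9** *Let $F$ be a hierarchical function on $\mathcal D_K$, $\mathcal M_K$ or $\mathcal E^m_K$.*

1. *If $F$ is separating, then $F$ is linkage-based if and only if it is local.*
2. *If $F$ is rich, then $F$ is generated by a monotone linkage function if and only if it is local and outer consistent.*

*When the equivalent conditions of either part hold, $F$ is generated by an inversion-free linkage function of the form $\ell_F(A,B)=H(A\cup B)$. Every inversion-free linkage function that generates $F$ orders the admissible pairs as $\ell_F$ does. If $K$ is countable, then $\ell_F$ and the monotone linkage function of part 2 can be taken to have positive rational values.*

Sections 5.1 and 5.2 prove the two directions. Sections 5.3 and 5.4 examine the hypotheses and the range of the linkage function.

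### 5.1 All Local, Separating Functions are Linkage-Based

We begin by iterating the definition of locality.

**Lemma 10** *Let $F$ be local and let $P_i$ be a cut of $F(X)$.*

*(a) Every nonempty union $Y$ of blocks of $P_i$ follows $X$ up to $P_i$.*

*(b) If $i\ge1$, the same holds for every nonempty $Y$ that meets each block of $P_i$ in the empty set, the whole block, or one piece.*

*(c) Let $i\ge1$, and color the pieces of a block $C\in P_i$ using at least two colors. Then there are pieces $A,B$ of different colors such that $(X\setminus C)\cup A\cup B$ follows $X$ up to $P_i$.*

**Proof** Each part is an induction on $|X|$. We delete a removable piece $R$, apply the induction hypothesis to the cut $P_i|(X\setminus R)$ of $F(X\setminus R)$, and use transitivity.

(a) The cases $i=0$ and $Y=X$ are trivial. Otherwise let $R$ be a removable piece of a block disjoint from $Y$.

(b) If $P_i|Y=P_{i-1}|Y$, apply (a) to $P_{i-1}$. So assume that these partitions differ and that $Y\ne X$. Take a block of $P_i$ that is not contained in $Y$. Either it misses $Y$, or it has two removable pieces, of which at most one meets $Y$. In both cases it has a removable piece $R$ disjoint from $Y$. The restrictions of $P_{i-1}$ and $P_i$ to $X\setminus R$ differ, so they are consecutive cuts of $F(X\setminus R)$, and the induction hypothesis applies.

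(c) If $C$ has two pieces, there is nothing to prove. Otherwise take two removable pieces $R_1,R_2$. The pieces other than $R_1$ and the pieces other than $R_2$ form two overlapping families that together include all the pieces. They cannot both be monochromatic, so deleting one of $R_1,R_2$ leaves two colors. Again the restrictions of $P_{i-1}$ and $P_i$ are consecutive cuts, and the induction hypothesis applies. ■

By (a), any two blocks of a cut form an admissible pair. Also, if $C$ is a cluster of $F(W)$, then $F(C)$ is the restriction of $F(W)$ to $C$. In particular, when $F$ is separating, a join with large gap retains the clusters of each part and the order of their levels. We use these facts freely.

In Lemmas 11–15, $F$ is local and separating.

**Lemma 11** *Every isomorphism $\phi:X\to X'$ carries $F(X)$ to $F(X')$.*

**Proof** Assume $|X|\ge2$. We can join $X$ to a new point $y$, with arbitrarily large gap, so that the distances $d(x,y)$ for $x\in X$ are distinct. In $\mathcal D_K$ and $\mathcal M_K$, choose distinct rationals in $[M,M+\delta]$, where $M$ is large and $\delta$ is the least positive distance in $X$. In $\mathcal E_K^m$, choose a distant rational point outside the finitely many perpendicular bisectors of pairs in $X$.

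Call this join $W$, and transport its distances along $\phi$ to get a join $W'$ of $X'$ with a point $y'$. For a large gap, $X$ and $X'$ are clusters of $F(W)$ and $F(W')$. Moreover, $y$ is the only point whose distances to all other points exceed the diameter of $X$, and each point of $X$ is identified by its distance to $y$. Hence the only isomorphism $W\to W'$ is the extension of $\phi$. By representation independence it carries $F(W)$ to $F(W')$. Restricting to $X$ proves the claim. ■

Consequently, the gap required in Definition 3 depends only on the isomorphism types of the two data sets. The next lemma is the symmetry argument on which the construction rests.

**Lemma 12** *Isomorphic clusters of $F(W)$ have the same level.*

**Proof** Let $C\ne C'$ be isomorphic clusters. They have equal size, so they are disjoint. Call them *mirror images* if some automorphism of $C\cup C'$ exchanges them.

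Suppose first that they are mirror images, and that the level $i$ of $C$ is less than that of $C'$. Then $C\cup C'$ is a union of blocks of $P_i$. By Lemma 10(a), $F(C\cup C')$ has a cut containing $C$ but not $C'$. By Lemma 11, every automorphism preserves this cut, which is a contradiction.

In general, we enlarge $W$ by successive joins with large gap so as to obtain a chain of clusters from $C$ to $C'$ in which consecutive terms are mirror images. This suffices, since such joins preserve the order of the levels of $C$ and $C'$.

In $\mathcal D_K$ and $\mathcal M_K$, join $W$ to a copy $C_1$ of $C$ with all cross distances equal to one large constant. Then $C,C_1,C'$ is such a chain.

In $\mathcal E_K^m$, take $W\subset K^m$. There are hyperplane reflections $\rho_1,\dots,\rho_r$ of $K^m$ with $\rho_r\cdots\rho_1(C)=C'$. To find them, fix an isomorphism $C\to C'$ and match the points one at a time. The reflection in the perpendicular bisector of a point's current position and its target fixes all points already matched.

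Put $C_0=C$. For $j=1,\dots,r$, let $C_j$ be the reflection of $C_{j-1}$ in a hyperplane over $K$ parallel to that of $\rho_j$. By moving this hyperplane, we place $C_j$ as far as needed from $W\cup C_1\cup\dots\cup C_{j-1}$. Moving the hyperplanes does not change the linear part of the composition, so $C_r=C'+v$ for some $v\in K^m$. Finally, let $C_{r+1}=p-C_r$, where $p\in K^m$ is chosen to place this set far from all the earlier ones. Then
$$C'=(p-v)-C_{r+1}.$$
Consecutive terms of $C_0,\dots,C_{r+1},C'$ are exchanged by a reflection in a hyperplane or in a point, so they are mirror images. ■

We can now place the levels of all dendrograms on a single scale.

**Lemma 13** *There is an isomorphism-invariant map $H$ from $\mathcal U$ onto a totally ordered set $\Lambda$ such that, for all clusters $C,D$ of any $F(W)$,*
$$\operatorname{level}(C)\le\operatorname{level}(D)\iff H(C)\le H(D).$$

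**Proof** By repeated joins, any finitely many data sets have copies that are clusters of one dendrogram. Given $X$ and $Y$, choose such a dendrogram and such copies. Write $X\preceq Y$ if the level of the copy of $X$ is at most that of the copy of $Y$.

This does not depend on the choices. Given two choices, in data sets $W_1$ and $W_2$, we may assume by Lemma 11 that these are disjoint, and join them with a large gap. The order of levels within each is preserved. By Lemma 12, the two copies of $X$ have the same level in the join, and so do the two copies of $Y$. Hence the two comparisons agree.

The relation $\preceq$ is total. It is transitive because three data sets can be placed in one dendrogram. Let $\Lambda$ be the ordered set of its equivalence classes, and let $H(X)$ be the class of $X$. ■

We call $H(X)$ the *height* of $X$. Single points have the least height, denoted $0$. Within a dendrogram, height strictly increases under proper inclusion of clusters. For $s>0$ in $\Lambda$, let $X_{<s}$ be the last cut of $F(X)$ whose blocks all have height less than $s$. Its blocks are the maximal clusters of height less than $s$.

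**Lemma 14** *Let $P_{i-1},P_i$ be consecutive cuts of $F(X)$, and let $h$ be the height of the clusters of level $i$.*

*(a) Distinct blocks $A,B\in P_{i-1}$ satisfy $H(A\cup B)\ge h$. If equality holds, they lie in the same block of $P_i$.*

*(b) The pieces of each block of $P_i$ are connected by pairs $\{A,B\}$ with $H(A\cup B)=h$.*

**Proof** (a) Suppose that $t=H(A\cup B)\le h$. Let $W$ be a join of $X$ with a copy $Z$ of $A\cup B$. Take the gap so large that $X$ and $Z$ are clusters of $F(W)$, and that $A\cup B$ and $Z$ are clusters of $F(A\cup B\cup Z)$.

Let $Q$ be the cut of $F(W)$ at the level of $Z$. The preceding cut is $W_{<t}$. Since $(A,B)$ is admissible, $A$ and $B$ have height less than $t$. Every cluster properly containing one of them has height at least $h\ge t$. So $A$ and $B$ are blocks of $W_{<t}$.

If they lay in different blocks of $Q$, then Lemma 10(b) would make $\{A,B,Z\}$ a cut of $F(A\cup B\cup Z)$. The cluster $A\cup B$ would then have a higher level than its copy $Z$, contrary to Lemma 12.

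Thus one block of $Q$ contains both. This block is disjoint from $Z$, so it is a cluster of $F(X)$, and its height is at most $t$. Any cluster of $F(X)$ containing $A$ and $B$ has level at least $i$. Therefore $t=h$, and this cluster is a block of $P_i$.

(b) Let $C\in P_i$ have at least two pieces, so that $H(C)=h$. Color the pieces by their connected components, and suppose that at least two colors occur. Join $C$ to a copy $C^*$ with large gap. By Lemma 12, $C$ and $C^*$ first appear together, in the cut $\{C,C^*\}$. The children of $C$ are the same as in $F(X)$.

Lemma 10(c) gives children $A,B$ of different colors such that $A\cup B\cup C^*$ follows the join up to this cut. Hence $A\cup B$ and $C^*$ are clusters of equal level in $F(A\cup B\cup C^*)$. So $H(A\cup B)=H(C^*)=h$, and $A$ and $B$ have the same color, a contradiction. ■

**Lemma 15** *The function $\ell_F(A,B)=H(A\cup B)$ is an inversion-free linkage function that generates $F$. Any other such function orders the admissible pairs in the same way.*

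**Proof** Symmetry and invariance are clear. By Lemma 14, the least value of $\ell_F$ on $P_{i-1}$ is the height of the clusters of level $i$, and merging the components of the minimal pairs gives $P_i$. These heights strictly increase with $i$.

Let $\ell$ be inversion-free and generate $F$. Given two admissible pairs, place copies of their unions as clusters in one dendrogram. Each union has exactly two children, namely the members of its pair. So the least value of $\ell$ at the step that forms the union is the value of that pair. As $\ell$ is inversion-free, the two values compare as the two levels do, and hence as the two heights do. ■

It remains to account for outer consistency.

**Lemma 16** *If $F$ is rich and outer consistent, then it is separating. If it is also local, then it is generated by a monotone linkage function with values in $\Lambda$.*

**Proof** Richness gives a join of $X$ and $Y$ in which both are clusters. Then $\{X,Y\}$ is the cut at the larger of their levels. By outer consistency, it is also a cut in every join whose gap exceeds all cross distances of this one. So $F$ is separating.

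Now let $F$ be local. Put $\ell(A,B,d)=H(A\cup B,d)$ for admissible pairs, and $\ell(A,B,d)=0$ otherwise. Blocks of a cut always form admissible pairs, so $\ell$ generates $F$ by Lemma 15.

Let $d'$ arise from $d$ by increasing distances between $A$ and $B$. We must show that $\ell(A,B,d)\le\ell(A,B,d')$, and may assume that $(A,B,d)$ is admissible. By outer consistency, so is $(A,B,d')$. Let $Z$ be a copy of $(A\cup B,d')$. If the inequality fails, then
$$H(A),\,H(B)<H(Z)<H(A\cup B,d).$$
So in a join of $(A\cup B,d)$ and $Z$ with large gap, the cut at the level of $Z$ is $\{A,B,Z\}$.

Next, join $(A\cup B,d')$ to $Z$. Choose a gap that exceeds all distances in the first join and makes both parts clusters. By outer consistency, $\{A,B,Z\}$ is still a cut. The isomorphic clusters $(A\cup B,d')$ and $Z$ then have different levels, contrary to Lemma 12. ■

If $K$ is countable, then there are countably many data sets up to isomorphism, so $\Lambda$ is countable. Every countable total order embeds in the positive rationals, which gives the last claim of Theorem 9.

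### 5.2 All Linkage-Based Functions are Local

The sets of minimal pairs in Definition 5 have the following property.

$(*)$ If $Q\subseteq P$ contains both members of some pair in $E(P)$, then $E(Q)$ consists of the pairs of $E(P)$ that lie in $Q$.

The next proof uses nothing else about $E$.

**Lemma 17** *Every linkage-based function is local.*

**Proof** Let $C\in P_i$ with $i\ge1$. Its pieces form a component of the graph $(P_{i-1},E(P_{i-1}))$. If there is one piece, let $A=C$. Otherwise let $A$ be any leaf of a spanning tree of this component, which allows at least two choices. We show that $Y=X\setminus A$ follows $X$ up to $P_i$.

For $j<i$, the set $Y$ is a union of blocks of $P_j$. Let $G_j$ be the graph that $E(P_j)$ induces on these blocks. Merging its components gives $P_{j+1}|Y$. For $j<i-1$ this holds because each component of $(P_j,E(P_j))$ lies inside $A$ or inside $Y$. For $j=i-1$ it holds by the choice of $A$.

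If $G_j$ has no edges, then $P_{j+1}|Y=P_j|Y$. Otherwise its edge set is $E(P_j|Y)$ by $(*)$, so the run on $Y$ passes from $P_j|Y$ to $P_{j+1}|Y$. Induction on $j$ finishes the proof. ■

**Lemma 18** *A function generated by a monotone linkage function is outer consistent.*

**Proof** Increase distances between blocks of $P_i$. We show that $P_0,\dots,P_i$ are all unchanged. For $j<i$, every pair in $E(P_j)$ lies inside a block of $P_i$, and pairs inside such blocks keep their values. Every other pair of blocks of $P_j$ had a value above the minimum, and by monotonicity that value does not decrease. So $E(P_j)$ is unchanged. ■

This completes the proof of Theorem 9.

### 5.3 Necessity of the Hypotheses

The following examples work in both $\mathcal D_K$ and $\mathcal M_K$.

*Locality and separation do not imply outer consistency.* Let $\ell(A,B)$ be twice the largest cross distance minus the smallest. It generates a local, separating function. Take five points with
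$$d(a,a')=2,\quad d(a,b)=3,\quad d(a',b)=5,\quad d(c,c')=6,$$
and all other distances equal to $100$. After $\{a,a'\}$ forms, its linkage to $\{b\}$ is $7$, so the next cut is $\{\{a,a'\},\{b\},\{c,c'\}\}$. Raising $d(a,b)$ to $5$ lowers that linkage to $5$ and destroys the cut. Thus part 1 of Theorem 9 covers strictly more functions than part 2.

*Outer consistency and separation do not imply locality.* As in AB, use single-linkage on inputs of odd size and average-linkage on inputs of even size. On $\{0,4,10,17,100\}$, level 2 forms $\{0,4,10\}$. By Example 6, the piece $\{100\}$ is not removable at this level.

*Richness cannot be dropped.* Merge components as in Definition 5, but let $E(P)$ be the first nonempty set in this list:

1. the closest pairs among the singleton blocks;
2. all pairs of blocks with sizes $2$ and $4$, or $3$ and $5$;
3. all pairs of blocks of a common size $j\in\{2,3,4,5\}$, except that when two values of $j$ are available, we use only the one that immediately precedes the other in the cycle $2,3,4,5,2$;
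4. all pairs.

If the second set is empty, then at most two values of $j$ are available, and they are adjacent in the cycle. So the rule is well defined. It satisfies $(*)$, because passing to a subfamily that contains a selected pair changes neither the applicable case nor the selected distance or size. Hence the function is local. It is outer consistent by the proof of Lemma 18, since only the first case uses distances.

Let $j'$ follow $j$ in the cycle. Take two groups of size $j$ and two of size $j'$, with distance $1$ inside groups and $2$ between them. The first step forms the four groups, and the second merges only those of size $j$. If a linkage function generated this behavior, its values $\lambda_j$ on two such groups of size $j$ would satisfy $\lambda_2<\lambda_3<\lambda_4<\lambda_5<\lambda_2$. So this local, outer consistent function is not linkage-based.

### 5.4 Real-Valued Linkage Functions

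The construction in AB enumerates all pairs of clusters, so it needs a countable universe. Over the reals there is a real obstruction. We use the classical fact that a totally ordered set embeds in $\mathbb R$ if and only if some countable subset meets every interval $[s,t]$ with $s<t$ (Debreu, 1954; see also Bridges and Mehta, 1995).

**Proposition 19** *A local, separating function is generated by a real-valued inversion-free linkage function if and only if there is a countable family of data sets such that, whenever $H(X)<H(Y)$, some member $Z$ satisfies $H(X)\le H(Z)\le H(Y)$.*

*For $K=\mathbb R$, each universe has a separating, scale invariant, local and outer consistent function that is generated by no real-valued linkage function, with or without inversions.*

**Proof** The stated condition holds exactly when $\Lambda$ embeds in $\mathbb R$. Given an embedding, compose it with $\ell_F$. Conversely, by Lemma 14(b), every nonzero height is the value of $\ell_F$ on an admissible pair. So by Lemma 15, a real-valued inversion-free linkage function for $F$ embeds $\Lambda\setminus\{0\}$ in $\mathbb R$. Exponentiating and sending $0$ to $0$ embeds $\Lambda$.

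For the second claim, let $\ell(A,B)$ be the pair consisting of the smallest and the largest cross distance, ordered lexicographically. This linkage function is monotone, so the function $F$ that it generates is local and outer consistent. It is unaffected by scaling, and it is separating by the argument of Section 4.2.

Suppose that a real-valued $\ell'$ generates $F$. For $s>2$ and $u\in\{1,2\}$, put $\lambda(s,u)=\ell'(\{-u,0\},\{s\})$. Place two such triples far apart on a line. Then $F$ forms the two short pairs, and next completes the triple with the lexicographically smaller $(s,u)$. Hence
$$\lambda(s,1)<\lambda(s,2)<\lambda(s',1)\qquad\text{whenever } 2<s<s'.$$
This gives uncountably many disjoint nonempty open intervals in $\mathbb R$, which is impossible. ■

## 6. Strongly Local Algorithms

We now determine what the original locality requires. In this section the universe is $\mathcal D_K$, and $F$ is separating and linkage-based. For such $F$, strong locality is equivalent to the following condition.

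$(**)$ If $C$ is a cluster of $F(X)$ and $C\subseteq Y\subseteq X$, then $C$ is a cluster of $F(Y)$.

Indeed, strong locality applied to $C$ and the singletons of $Y\setminus C$ gives $(**)$. Conversely, once a cluster $C$ is retained, the clusters inside it are those of $F(C)$, and the order of levels is determined by $H$.

**Theorem 20** *A separating, linkage-based function $F$ on $\mathcal D_K$ is strongly local if and only if*
$$\ell_F(A,B)\le\ell_F(A',B')$$
*for all admissible pairs $(A,B)$ and $(A',B')$ with $A'\subseteq A$ and $B'\subseteq B$.*

In other words, adding points to two clusters must never make them less close. The proof uses three facts about heights.

**Lemma 21** *Let $s,t\in\Lambda$ with $s>0$.*

*(a) Distinct blocks $A,B$ of $X_{<s}$ satisfy $H(A\cup B)\ge s$. If equality holds, they lie in a common cluster of height $s$.*

*(b) If $Y$ is a nonempty union of blocks of $X_{<s}$, then $Y_{<s}=X_{<s}|Y$.*

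*(c) Any disjoint $U,V$ have a join in which $(U,V)$ is admissible and $H(U\cup V)>t$.*

**Proof** Part (a) follows from Lemma 14(a), since the clusters formed just after $X_{<s}$ have height at least $s$.

For (b), Lemma 10(a) shows that $X_{<s}|Y$ is a cut of $F(Y)$. Its blocks have height less than $s$. By (a) and Lemma 14(b), any cluster formed at the next level has height at least $s$.

For (c), we may assume $t\ge H(U),H(V)$. Take new disjoint data sets $T,T'$ of height $t$. Using large gaps, form joins $U\cup T$ and $V\cup T'$, and then a join $W$ of these two. Let $s$ be the smaller of $H(U\cup T)$ and $H(V\cup T')$. Then $s>t$, and $U,V$ are blocks of $W_{<s}$. Apply (a). ■

**Proof of Theorem 20** Assume the inequality. We claim that every nonempty $D\subseteq X$ lies in a cluster of $F(X)$ of height at most $H(D)$.

We use induction on $|D|$, singletons being trivial. Let $t=H(D)$. Each child of $D$ in $F(D)$ has height less than $t$, so by induction it lies in a block of $X_{<t}$. By Lemma 14(b), these children are connected by admissible pairs $(A',B')$ with $H(A'\cup B')=t$. If such $A'$ and $B'$ lie in different blocks $A$ and $B$, then $H(A\cup B)\le t$ by assumption. Lemma 21(a) then places $A$ and $B$ in a common cluster of height $t$. Hence all the children lie in one maximal cluster of height at most $t$, proving the claim.

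Now let $C$ be a cluster of $F(X)$ with $C\subseteq Y\subseteq X$. Two applications of the claim give a cluster $C'$ of $F(Y)$ and a cluster $C''$ of $F(X)$ with
$$C\subseteq C'\subseteq C'',\qquad H(C'')\le H(C')\le H(C).$$
Height strictly increases under proper inclusion of clusters of $F(X)$, so $C=C''$. Thus $C=C'$, and $(**)$ holds.

Conversely, assume $(**)$. Suppose that $t=H(A'\cup B')<H(A\cup B)$ for pairs as in the statement.

*Case 1: $B'=B$.* Add to $A\cup B$ a copy $A^*$ of $A'$ that has the same distances to $B$ as $A'$ has. Use Lemma 21(c) to choose its distances to $A$ so that $(A,A^*)$ is admissible and $H(A\cup A^*)>t$. The resulting data set $W$ has three parts $A,B,A^*$, any two of which form an admissible pair. The union $A^*\cup B$ has height $t$, and the other two unions have greater height.

Let $s$ be the least height of a cluster of $F(W)$ that meets two parts. Every part is a union of blocks of $W_{<s}$. By Lemma 21(b), $(A^*\cup B)_{<s}$ has at least two blocks, so $s\le t$.

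By Lemma 14(b), some two blocks of $W_{<s}$ in different parts have a union of height $s$. Consider any two such blocks, lying in parts $U$ and $V$. By Lemma 21(a) and (b), they lie in a common cluster of $F(U\cup V)$ of height $s$. Since $(U,V)$ is admissible, this cluster is $U\cup V$. It follows that $\{U,V\}=\{A^*,B\}$ and $s=t$.

As $H(A^*),H(B)<t$, Lemma 21(b) shows that $A^*$ and $B$ are single blocks of $W_{<t}$. They form a minimal pair, and neither forms a minimal pair with a block inside $A$. So $A^*\cup B$ is a cluster of $F(W)$.

By $(**)$, it is also a cluster of $F(Y)$ for $Y=A'\cup B\cup A^*$. Its children $A^*$ and $B$ are blocks of $Y_{<t}$. The remaining set $A'$ is a union of blocks and has height less than $t$, so it is a single block by Lemma 21(b). Lemma 21(a) now puts $A'$ and $B$ in a common cluster of height $t$. But the only cluster of height $t$ containing $B$ is $A^*\cup B$, a contradiction.

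*Case 2: general $B'$.* By $(**)$, $B$ is a cluster of $F(A'\cup B)$. Let $s$ be the height of its parent. Lemma 14(b) gives a block $A''\subseteq A'$ of $(A'\cup B)_{<s}$ with $H(A''\cup B)=s$. Case 1 yields
$$s\ge H(A\cup B)>t>H(A').$$
Since $A'$ is a union of blocks of this cut, Lemma 21(b) gives $A''=A'$. Thus $(A',B)$ is admissible and $H(A'\cup B)=s$. Case 1, with the two sides exchanged, gives $s\le H(A'\cup B')=t$, a contradiction. ■

**Corollary 22** *Let $\ell$ be a real-valued linkage function on $\mathcal D_K$ such that $\ell(A,B)\ge\min_{a\in A,b\in B}d(a,b)$, with equality when $A$ and $B$ are singletons. The function $F$ generated by $\ell$ is strongly local if and only if it is single-linkage.*

**Proof** Single-linkage clusters are components of threshold graphs, and a component survives the deletion of outside points. So single-linkage satisfies $(**)$.

Conversely, let $F$ be strongly local. It is separating by Section 4.2. Let $e(r)$ be the height of two points at distance $r$. Joining two such pairs with a large gap shows that $e$ is strictly increasing.

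Let $(A,B)$ be admissible with least cross distance $r$. Theorem 20 gives $H(A\cup B)\le e(r)$. For the reverse inequality, join $A\cup B$, with large gap, to two points at distance $r$. At the step where $(A,B)$ is minimal, those two points have either merged already or also form a minimal pair, since $r\le\ell(A,B)$. So $e(r)\le H(A\cup B)$.

Thus $\ell_F(A,B)=e(r)$ on admissible pairs, and at every cut $F$ merges the same components as single-linkage. ■

## 7. Divisive Algorithms

A divisive algorithm obtains the children of each cluster by applying a fixed rule that splits a data set in two. AB call a rule *context sensitive* if it splits some $\{x,y,z,w\}$ into $\{x,y\}$ and $\{z,w\}$, but splits $\{x,y,z\}$ into $\{x\}$ and $\{y,z\}$. They use strong locality to separate such algorithms from linkage-based ones. Example 6 shows that the top splits of average-linkage display this same behavior. A two-sided condition repairs the argument.

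**Proposition 23** *Suppose that a rule makes the two splits above, and also splits $\{y,z,w\}$ into $\{y,z\}$ and $\{w\}$. Then no linkage-based function produces the same clusters as its divisive algorithm on all three data sets.*

**Proof** Suppose that $F$ does. One of the clusters $\{x,y\}$ and $\{z,w\}$ of $F(\{x,y,z,w\})$ has level 1. By symmetry, assume that it is $\{x,y\}$. The block of $P_1$ containing $w$ has at most two pieces, so $\{w\}$ is removable by Lemma 17. Hence $\{x,y\}$ is a cluster of $F(\{x,y,z\})$, a contradiction. ■

The points $1,3,4,6$ used by AB meet this condition for $k$-means, min-sum and min-diameter. Their conclusion about these three divisive algorithms therefore stands.

## 8. Conclusions

Among hierarchical algorithms that separate distant data, a single property of the output decides whether a linkage function exists. The output also determines a canonical linkage function. Outer consistency holds exactly when this function does not decrease as an admissible pair is pulled apart. On arbitrary dissimilarities, the original locality of AB holds exactly when it does not increase as an admissible pair is enlarged.

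Section 5.3 shows that some form of richness is necessary. We leave open whether part 1 of Theorem 9 remains true with richness in place of separation.

## References

M. Ackerman and S. Ben-David. A characterization of linkage-based hierarchical clustering. *Journal of Machine Learning Research*, 17(231):1–17, 2016.

M. Ackerman, S. Ben-David, and D. Loker. Characterization of linkage-based clustering. In *Proceedings of the 23rd Conference on Learning Theory*, pages 270–281, 2010.

K. J. Arrow. Rational choice functions and orderings. *Economica*, 26(102):121–127, 1959.

D. S. Bridges and G. B. Mehta. *Representations of Preference Orderings*. Springer, 1995.

G. Carlsson and F. Mémoli. Characterization, stability and convergence of hierarchical clustering methods. *Journal of Machine Learning Research*, 11:1425–1470, 2010.

Z. Chen and J. W. Van Ness. Space-contracting, space-dilating, and positive admissible clustering algorithms. *Pattern Recognition*, 27(6):853–857, 1994.

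G. Debreu. Representation of a preference ordering by a numerical function. In *Decision Processes*, pages 159–165. Wiley, 1954.

A. Fernández and S. Gómez. Solving non-uniqueness in agglomerative hierarchical clustering using multidendrograms. *Journal of Classification*, 25:43–65, 2008.

L. Fisher and J. W. Van Ness. Admissible clustering procedures. *Biometrika*, 58(1):91–104, 1971.

N. Jardine and R. Sibson. *Mathematical Taxonomy*. Wiley, 1971.

J. Kleinberg. An impossibility theorem for clustering. In *Advances in Neural Information Processing Systems 15*, pages 463–470, 2003.

D. Kuroda, M. Dreveton, M. Grossglauser, and P. Thiran. Hierarchical clustering can jointly satisfy richness, consistency, and scale invariance. arXiv:2609.11173, 2026.
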